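\documentclass[12pt]{iopart}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{{\cal O}}
\begin{document}

\title[The typical number of metastable states]{The typical number of
metastable states in the generalized random orthogonal model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Ising spin glasses in zero field whose coupling matrix has Haar
distributed eigenvectors and bounded deterministic eigenvalues, with any limiting
spectral law other than a point mass. We prove that the quenched and annealed
entropies of single spin flip stable states coincide, and we express them as a
maximum over one complex parameter. For $N$ spins, an excess of entropy has
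probability at most $e^{-cN^2}$, and the probability of a deficit decays faster
than any exponential. The two entropies also coincide at fixed energy, in a window
around the most probable energies. For the random orthogonal model with a fraction
$\alpha$ of positive eigenvalues we obtain the expansion of the entropy as
$\alpha\to0$.
\end{abstract}

\section{Introduction}
The energy landscape of a mean field spin glass has many local minima, each of
which traps zero temperature dynamics. Their average number was computed for the
Sherrington--Kirkpatrick (SK) model in \cite{te,bm}, for the Hopfield model in
\cite{gar,tram}, and for the random orthogonal model (ROM) of \cite{mpr} in
\cite{pp,dgg}. Cherrier, Dean and Lef\`evre \cite{cdl} extended the calculation to
general orthogonally invariant couplings. They wrote the annealed entropy as an
extremum over four order parameters, and checked their choice of saddle point by
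enumeration for up to 30 spins. Their data indicated that the annealed and quenched
entropies agree, both in total and near the most probable energy. They left open
the behavior of the ROM with few attractive patterns.

The rigorous counting results that we know of concern independent couplings. The
annealed entropy of the SK model was established in \cite{adlo}, and that of
Gaussian mixed $p$-spin models in \cite{mw}. The closest work on typical samples is
by Dandi, Gamarnik and Zdeborov\'a \cite{dgz} and by Minzer, Sah and Sawhney
\cite{mss}. They locate the largest possible stability margin in the SK model and
in random graphs by the second moment method, with a two-replica inequality that is
checked numerically. For orthogonally invariant couplings there are results on the
free energy \cite{fw,oai}, but these do not count local minima. Here we prove that
the annealed entropy is the typical one for every bounded nondegenerate spectral
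law. The proof has no numerical step, and it controls moments whose order is
proportional to $N$.

The Hamiltonian is
\begin{equation}
H(S)=-\frac12\sum_{ij}J_{ij}S_iS_j,\qquad J=\OO^T\Lambda\OO,\qquad
S\in\{-1,1\}^N,
\end{equation}
where $\OO$ is Haar distributed on $O(N)$. An overline denotes the average over
$\OO$. We make the following assumption throughout.
\begin{itemize}
\item[(A)] The diagonal matrix $\Lambda$ is deterministic, its entries lie in a
fixed interval $I=[-L,L]$ with $L\ge1$, and their empirical law converges weakly to
a law $\rho$ that has mean zero and is not a point mass.
\end{itemize}
The zero mean is only a normalization, since adding a multiple of the identity to
$J$ shifts $H$ by a constant. Eigenvalues outside the support of $\rho$ are allowed.
A configuration is metastable if $S_i\sum_{j\ne i}J_{ij}S_j\ge0$ for all $i$. We
write $N_{MS}$ for the number of metastable states, and $N_{MS}(E,\Delta)$ for the
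number of those with $|H/N-E|\le\Delta$.

Let $\Phi$ be the standard normal distribution function, $B(s)=\ln(2\Phi(s))$,
$\ell=B'$ and $r_0=\sqrt{2/(\pi-2)}$. For $r\ge r_0$ the equations
\begin{equation}\label{st}
\theta^2=1-\ell(s)(s+\ell(s)),\qquad \theta r=s+\ell(s)
\end{equation}
determine $s\ge0$ and $\theta>0$, as we check in section \ref{average}. Put
\begin{equation}\label{phi}
\varphi(r)=\left\{\begin{array}{ll}
0,& r\le0,\\
\frac12\ln(1+r^2),& 0\le r\le r_0,\\
B(s)-\frac12s\ell(s)-\ln\theta,\quad& r\ge r_0.
\end{array}\right.
\end{equation}
We write $\nu[f]=\int f\,d\nu$. For a probability measure $\nu$ on $I$, with mean
$a(\nu)$ and standard deviation $b(\nu)$, let
\begin{equation}
K(\nu)=\frac12\rho\left[\ln\frac{d\rho}{d\nu}\right],\qquad
F(\nu)=\varphi\left(\frac{a(\nu)}{b(\nu)}\right)-K(\nu).
\end{equation}
Here $K=\infty$ unless $\rho\ll\nu$, and $F=-\infty$ when $K=\infty$. Finally let
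\begin{equation}
S^*=\sup_\nu F(\nu),\qquad S^*(E)=\sup\{F(\nu):\ a(\nu)=-2E\}.
\end{equation}
We say that random variables $X_N$ \emph{have exponent} $x$ if, for all
$\epsilon,C>0$, there is $c>0$ such that for all large $N$
\begin{equation}\label{exponent}
\PP(X_N>e^{N(x+\epsilon)})\le e^{-cN^2},\qquad
\PP(X_N<e^{N(x-\epsilon)})\le e^{-CN}.
\end{equation}

\begin{theorem}\label{main}
Under (A), $N_{MS}$ has exponent $S^*$. Hence $N^{-1}\ln N_{MS}\to S^*$ almost
surely, and for every real $n\ne0$
\begin{equation}\label{moments}
\lim_{N\to\infty}\frac1N\overline{\ln N_{MS}}
=\lim_{N\to\infty}\frac1{nN}\ln\overline{N_{MS}^{\,n}}=S^*.
\end{equation}
Moreover $S^*=\max_{{\rm Im}\,\zeta\ne0}F(\nu_\zeta)>0$, where $\nu_\zeta$ is the
probability measure proportional to $|\lambda-\zeta|^{-2}\rho(d\lambda)$.
\end{theorem}

\begin{theorem}\label{energy}
Under (A) there is $\epsilon_0>0$ with the following property. If
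$S^*(E)>S^*-\epsilon_0$, then for all $\Delta,C>0$ and all large $N$,
\[
|N^{-1}\ln N_{MS}(E,\Delta)-S^*(E)|\le\Delta
\]
with probability at least $1-e^{-CN}$, and the same inequality holds for
$\overline{N_{MS}(E,\Delta)}$. These energies include a neighborhood of $-a(\nu)/2$
for each maximizer $\nu$ of $F$.
\end{theorem}

\begin{corollary}\label{rom}
Let $\Lambda$ have entries $\pm1$, with a limiting fraction $\alpha\in(0,1)$ equal
to $+1$. Then $N_{MS}$ has exponent
\begin{equation}\label{romformula}
\fl S^*_{\rm ROM}(\alpha)=\max_{0<x<1}\left\{
\varphi\left(\frac{x-\alpha}{\sqrt{x(1-x)}}\right)
-\frac\alpha2\ln\frac\alpha x-\frac{1-\alpha}2\ln\frac{1-\alpha}{1-x}\right\},
\end{equation}
and as $\alpha\to0$
\begin{equation}\label{small}
S^*_{\rm ROM}(\alpha)=\frac\alpha2\left[\ln\frac2{(\pi-2)\alpha}-1\right]
+O(\alpha^2).
\end{equation}
\end{corollary}

By conditioning on the spectrum, the almost sure limit in theorem \ref{main} also
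holds for the SK model and for Gaussian Hopfield models of either sign.

The main step is to show that revealing $J$ on an invariant subspace of small
relative dimension cannot raise the annealed entropy. The revealed part acts as an
external field, and the inequality of lemma \ref{count} handles all such fields at
once. Replicas can then be added one at a time, with no optimization over their
overlaps.

Several other ingredients are borrowed. The reversed relative entropy $K$ is the
known rate function for random spectral measures \cite{gr}. Sequential conditioning
of a Haar matrix is standard, and is used for this model in \cite{fw}. Raising a
small probability by concentration of measure goes back to Frieze \cite{frieze}, and
is combined with a relaxed margin in \cite{dgz}. The energy barrier around a state
with positive margin is used by Sellke \cite{sellke} for the SK model.

\section{Average Number of Metastable States}\label{average}
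We begin with the function $\varphi$. A normal variable of mean $s$ and variance
one, conditioned to be positive, has mean $s+\ell>0$ and variance
$1-\ell(s+\ell)=1+\ell'>0$. Since $(\ln\ell)'=-(s+\ell)$, the function $B$ is
increasing and strictly concave, and $\ell$ is log-concave.

The densities proportional to $\exp(c_1x-c_2x^2/2)$ on $x>0$, with $c_2>0$, form an
exponential family, so their first two moments are local coordinates. Their ratio
of mean to standard deviation is $(s+\ell)/\theta$, evaluated at $s=c_1/\sqrt{c_2}$.
The derivative of this ratio in $s$ therefore never vanishes. The ratio equals $r_0$
at $s=0$ and tends to infinity with $s$. Thus (\ref{st}) defines $s$ as a smooth
function of $r\ge r_0$ with positive derivative.

Extend $(s,\theta)$ continuously by $(0,(1+r^2)^{-1/2})$ for $0\le r\le r_0$ and by
$(r,1)$ for $r\le0$. With $x_\pm=\max(\pm x,0)$, we have in all three ranges
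\begin{equation}\label{D}
\fl \varphi=B(s_+)+D,\qquad
D=\frac{(\theta r-s)^2+\theta^2-1}2-\ln\theta,\qquad
\varphi'=\theta(\theta r-s).
\end{equation}
For $r\ge r_0$ the last formula holds because (\ref{st}) makes $B(s)+D$ stationary
in $s$ and $\theta$. So $\varphi'$ is nonnegative and locally Lipschitz, and
$0\le\varphi\le\varphi(\infty)=\ln2$. We shall use the identity
\begin{equation}\label{qmin}
1-\varphi'(r)\left(r+\frac1r\right)=\frac{\theta^2s}{s+\ell}\qquad(r\ge r_0),
\end{equation}
which follows from (\ref{st}). We shall also use
$\chi(r)=B(s_+)-s_+\ell(s_+)$. This function is continuous and nonnegative, and it
is positive exactly when $r>r_0$.

The proof requires a margin $\kappa\ge0$ and a $C^1$ weight $g$ on the energy.
Define
\[
F_{\kappa,g}(\nu)=\varphi(r)-K(\nu)+g(-a/2),\qquad r=\frac{a-\kappa}b,
\]
and $\Sigma(\kappa,g)=\max_\nu F_{\kappa,g}(\nu)$. The maximum is attained, since
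the probability measures on $I$ form a compact set and $K$ is lower semicontinuous
and infinite at point masses. For the same reasons $b$ is bounded away from zero on
each sublevel set of $K$.

Let $\nu$ be a maximizer, and let $f$ be bounded with $\nu[f]=0$. Put
$y=(\lambda-a)/b$. Along $(1+xf)\nu$, the derivatives of $a$, $r$ and $K$ at $x=0$
are $b\nu[fy]$, $\nu[f(y-ry^2/2)]$ and $-\rho[f]/2$. Stationarity for all such $f$
gives
\begin{equation}\label{stat}
\fl \rho=q\nu,\qquad
q(\lambda)=1-2\varphi'(r)y+r\varphi'(r)(y^2-1)+g'(-a/2)(\lambda-a).
\end{equation}

\begin{lemma}\label{maximizers}
We have $S^*>0$. Every maximizer of $F=F_{0,0}$ has $r>r_0$, and its quadratic
polynomial $q$ is strictly positive on $\RR$. In particular it is one of the
measures $\nu_\zeta$.
\end{lemma}

\begin{proof}
For small $x>0$ we have $F((1+x\lambda)\rho)=x^2\rho[\lambda^2]/4+O(x^3)$. So
$S^*>0$, and a maximizer $\nu$ has $r>0$. The minimum of $q$ on $\RR$ is the left
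side of (\ref{qmin}). It therefore suffices to exclude $0<r\le r_0$.

Suppose that $0<r\le r_0$. For any probability measure $\mu$ with positive variance,
\begin{equation}\label{regress}
\frac12\ln(1+r(\mu)^2)=\max_k\left\{-\frac12\ln\mu[(1-k\lambda)^2]\right\}.
\end{equation}
Let $k=a/(a^2+b^2)>0$ be the optimal value for $\nu$, and put $X=1-k\lambda$. Since
$\varphi'(r)=r/(1+r^2)$, equation (\ref{stat}) reads $q=X^2/\nu[X^2]$. Hence
$\rho(X=0)=0$ and
\[
\nu=\nu'+\omega\delta_{1/k},\qquad \nu'=\nu[X^2]X^{-2}\rho,\qquad\omega\ge0.
\]
The function $Y=\lambda/X$ satisfies $0<\rho[Y^2]<\infty$ and
$\rho[Y]=\nu[\lambda X]/\nu[X^2]=0$. Also $F(\nu)=-\rho[\ln|X|]$. If $1/k\ge L$,
Jensen's inequality gives $F(\nu)\le\ln\rho[1+kY]=0$, which is false. So $1/k$ is
interior to $I$.

Take a bounded $f$ with $\rho[f]=0$, and let $\mu_x$ be the normalization of
$(1+xf)\nu'+\omega\delta_{1/(k+x)}$. Choose the sign of the small number $x$ so that
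$r(\mu_x)\le r+O(x^2)$. The functions $\varphi$ and $\frac12\ln(1+r^2)$ agree on
$[0,r_0]$ and are tangent at $r_0$, so they differ by $O(x^4)$ at $r(\mu_x)$. Use
$k+x$ in (\ref{regress}). The normalizing constant cancels against the one in $K$,
and we obtain
\begin{eqnarray*}
\fl F(\mu_x)-F(\nu)\ge\frac12\rho[\ln(1+xf)]
-\frac12\ln\rho[(1+xf)(1-xY)^2]+O(x^4)\\
=x^2\left(\rho[fY]-\frac14\rho[f^2]-\frac12\rho[Y^2]\right)+O(x^3).
\end{eqnarray*}
As $f\to2Y$ in $L^2(\rho)$, the bracket tends to $\rho[Y^2]/2>0$. This contradicts
the maximality of $\nu$.
\end{proof}

The lemma identifies the relevant saddle point of the action of \cite{cdl},
\[
A={\rm Re}\,G(z+i\sqrt v)-sz+vt/2+B(s/\sqrt t).
\]
Here $G(w)=\zeta w-\rho[\ln(\zeta-\lambda)]-\ln w-1$, where
$w=\rho[(\zeta-\lambda)^{-1}]$, and $G'(w)=\zeta-1/w$. Rescale $J$ so that a given
maximizer has $b=\theta$. Then $a=s+\ell$ and
$q=\ell a\theta^{-2}|\lambda-\zeta|^2$, with
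$\zeta=a+\theta^2(1-i\sqrt{s/\ell})/a$. From $\rho=q\nu$ one finds
$w=\ell+i\sqrt{s\ell}$, $G'=s+i\sqrt{s\ell}$ and ${\rm Re}\,G=-K-\ln\theta$. So
$(z,v,s,t)=(\ell,s\ell,s,1)$ solves the saddle point equations, with $A=S^*$. It has
$v>0$, as prescribed in \cite{cdl}. We shall not use this identification below.

\begin{lemma}\label{uniform}
There is $\gamma\in(0,1)$ such that the following holds with $\beta=\gamma/(2L)$.
Suppose that $0\le\kappa\le\beta$, $g(0)=0$ and $|g'|\le\beta$, and write
$\Sigma=\Sigma(\kappa,g)$. Then $\Sigma\ge3\gamma$, every $\nu$ satisfies
\begin{equation}\label{alternative}
F_{\kappa,g}(\nu)\le\Sigma-2\gamma\qquad\mbox{or}\qquad\chi(r)\ge2\gamma,
\end{equation}
and $q>0$ on $I$ for every maximizer of $F_{\kappa,g}$.
\end{lemma}

\begin{proof}
Let $\kappa_n\to0$, $g_n(0)=0$ and $\sup|g_n'|\to0$. Testing with a maximizer of $F$
gives $\liminf\Sigma(\kappa_n,g_n)\ge S^*>0$. Suppose that
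$F_{\kappa_n,g_n}(\nu_n)\ge\Sigma(\kappa_n,g_n)-o(1)$. By upper semicontinuity, a
subsequence of $\nu_n$ converges to a maximizer of $F$. By lemma \ref{maximizers},
along this subsequence $\chi(r_n)$ has a positive limit, and $q_n$ converges
uniformly on $I$ to a positive function. So the assertions cannot fail along a
sequence $\gamma\to0$.
\end{proof}

From now on $\gamma$ and $\beta$ are fixed, and $\kappa$, $g$ and $\Sigma$ are as in
lemma \ref{uniform}. Note that $|g(H/N)|\le\gamma/4$. For vectors we use the
normalized norm $\|x\|^2=N^{-1}\sum_ix_i^2$, and $\circ$ denotes the coordinatewise
product. Call $S$ \emph{$\delta$-stable} if
\[
\|(S\circ(J-\kappa)S)_-\|\le\delta.
\]
Let $Z_\delta(J)$ be the sum of $e^{Ng(H(S)/N)}$ over the $\delta$-stable $S$. For a
subspace $V$, let $Z_\delta(J;V,\tau)$ be the part of this sum with
${\rm dist}(S,V)\le\tau$. The choice $\tau=1$ imposes no restriction.

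If $\|\xi\|=1$, let $\nu_\xi$ be the spectral measure of $J$ at $\xi$, defined by
$\nu_\xi[f]=N^{-1}\xi^Tf(J)\xi$. Then
\begin{equation}\label{decomp}
J\xi=a(\nu_\xi)\xi+b(\nu_\xi)w.
\end{equation}
By invariance under the orthogonal maps that fix $\xi$, the vector $w$ is uniform
on the unit sphere of $\xi^\perp$ and independent of $\nu_\xi$.

\begin{lemma}\label{first}
For every $\delta>0$ we have $\overline{Z_\delta(J)}\ge e^{N\Sigma-o(N)}$.
\end{lemma}

\begin{proof}
Let $\nu$ be a maximizer, with parameters $a,b,r,s,\theta$. By lemma \ref{uniform}
we have $r>r_0$ and $\nu=f\rho$, where $f=1/q$ is positive and continuous on $I$.
All configurations contribute equally, so take $S=(1,\dots,1)$. Fix $\sigma>0$.

Write $\OO S$ as a normalized standard Gaussian vector, and change the variance of
its $j$th coordinate to $f(\Lambda_{jj})$. Under the new law $\nu_S\to\nu$ in
probability, and the log-likelihood ratio divided by $N$ tends to
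$-\rho[\ln f]/2=K(\nu)$. Under the original law, therefore, $a(\nu_S)$ and
$b(\nu_S)$ are within $\sigma$ of $a$ and $b$ with probability at least
$e^{-NK(\nu)-o(N)}$.

Next obtain $w$ by centering and normalizing a standard Gaussian vector $\Gamma$.
Change the law of each $\Gamma_i$ to that of $X/\theta-r$, where $X$ is normal with
mean $s$ and variance one, conditioned to be positive. The new law has mean zero,
variance one and support $[-r,\infty)$. Its relative entropy with respect to the
standard normal law is $\ln2-\varphi(r)$. Under it $\|w-\Gamma\|\to0$ in
probability. So under the original law $\|(rS+w)_-\|\le\sigma$ with probability at
least $2^{-N}e^{N\varphi(r)-o(N)}$.

The two events are independent. Together they make $S$ an $(L+2)\sigma$-stable state
with $|H/N+a/2|\le\sigma$. Multiply by $2^N$ and by the weight, and let
$\sigma\to0$.
\end{proof}

For the upper bound we need a uniform version of the large deviation estimate for
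spectral measures.

\begin{lemma}\label{cells}
For each $\delta>0$ there are a weak neighborhood ${\cal U}$ of $\rho$ and a finite
cover of the probability measures on $I$ by cells, each with a center $\nu_0$, with
the following properties. On a cell, $a$ and $b$ are within $\delta$ of their values
at $\nu_0$. For an $n\times n$ symmetric matrix with spectrum in $I$ and empirical
spectral law in ${\cal U}$, the spectral measure at a uniformly random direction
lies in the cell with probability at most
$\exp(-n[\min(K(\nu_0),1)-\delta])$.
\end{lemma}

\begin{proof}
The Donsker--Varadhan formula \cite[Lemma 6.2.13]{dz} states that
$2K(\nu)=\sup_f(\rho[\ln f]-\ln\nu[f])$, over positive continuous $f$. For each
$\nu_0$ choose $f$ such that
\[
\rho[\ln f]-\ln\nu[f]>2\min(K(\nu_0),1)-\delta
\]
at $\nu=\nu_0$. This inequality and the conditions on $a$ and $b$ define an open
cell. Take a finite subcover. Let ${\cal U}$ consist of the laws $\rho'$ with
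$|\rho'[\ln f]-\rho[\ln f]|<\delta$ for the finitely many $f$ selected. If the
empirical law is $\rho'$ and $\nu$ is the random spectral measure, a Gaussian
integral in polar coordinates gives
$\overline{\nu[f]^{-n/2}}=e^{-n\rho'[\ln f]/2}$. Markov's inequality completes the
proof.
\end{proof}

\section{Higher Moments}
The following inequality holds for every $N$ and for an arbitrary field $\eta$.

\begin{lemma}\label{count}
For all $u,t\ge0$ and $m,\eta\in\RR^N$,
\begin{equation}\label{counteq}
\sum_{S:\ \|S-m\|\le t}\ \prod_{i=1}^N\Phi(u+S_i\eta_i)\le e^{NtB(u)}.
\end{equation}
Letting $u\to\infty$, a ball of radius $t$ contains at most $2^{Nt}$ configurations.
\end{lemma}

\begin{proof}
For $0<p<1$ put
\[
\psi(u)=\max_x\left\{p\ln\frac{\Phi(u+x)}p+(1-p)\ln\frac{\Phi(u-x)}{1-p}\right\}.
\]
The expression in braces has negative second derivative in $x$ and tends to
$-\infty$ as $|x|\to\infty$. Its maximizer is therefore smooth in $u$, and satisfies
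$p\ell(u+x)=(1-p)\ell(u-x)$. The derivative $\psi'(u)$ is the sum of these two equal
terms. By log-concavity of $\ell$,
\[
\psi'(u)=2\sqrt{p(1-p)\ell(u+x)\ell(u-x)}\le2\sqrt{p(1-p)}\,\ell(u).
\]
At $u=0$ the expression is minus a relative entropy, so $\psi(0)=0$. Integrating,
\begin{equation}\label{twopoint}
\psi(u)\le2\sqrt{p(1-p)}\,B(u).
\end{equation}
For $p=0$ or $1$ the expression in braces is negative and obeys the same bound.

If the sum in (\ref{counteq}) is not empty, normalize its terms to a probability law
for $S$, and let $p_i$ be the probability that $S_i=1$. The logarithm of the sum is
the entropy of this law plus the mean of $\sum_i\ln\Phi(u+S_i\eta_i)$. By
subadditivity of entropy, (\ref{twopoint}) and the Cauchy--Schwarz inequality, it is
at most
\[
B(u)\sum_i2\sqrt{p_i(1-p_i)}\le B(u)\Big(N\sum_i{\rm Var}\,S_i\Big)^{1/2}.
\]
Finally $\sum_i{\rm Var}\,S_i\le Nt^2$, because $\sum_i(S_i-m_i)^2\le Nt^2$.
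\end{proof}

\begin{lemma}\label{step}
For each $\epsilon>0$ there are $\delta>0$ and a weak neighborhood ${\cal U}$ of
$\rho$ such that the following holds for all large $N$. Let $V$ be a subspace of
dimension $d\le\delta^2N/4$. Let $J$ be a random symmetric matrix with spectrum in
$I$ that preserves $V$ and is deterministic on $V$. Suppose that on $V^\perp$ it is
a Haar conjugate of a fixed operator with empirical spectral law in ${\cal U}$. Then
for all $\tau\in[0,1]$
\[
\overline{Z_\delta(J;V,\tau)}\le\exp(N[\Sigma-\gamma(1-\tau)+\epsilon]).
\]
\end{lemma}

\begin{proof}
Take $\delta$ small, with cells and ${\cal U}$ from lemma \ref{cells}. In this proof
constants $C$ depend only on $\rho$ and $L$. We write $o_\delta$ for bounds, valid
for large $N$, that tend to zero with $\delta$ and do not depend on $V$, $J$ or
$\tau$.

Write $S=m+t\xi$, with $m\in V$, $\xi\in V^\perp$, $\|\xi\|=1$ and
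$t={\rm dist}(S,V)\le\tau$. Divide the configurations into classes in which
$\|m-m_0\|\le\delta$ and $t_0\le t\le t_0+\delta$, for fixed $m_0\in V$ and $t_0$.
At most $(3/\delta)^d(1+1/\delta)\le e^{No_\delta}$ classes are needed. Within a
class $\|S-m_0\|\le t_0+2\delta$. We also split the average according to the cell
containing $\nu_\xi$. The number of cells does not depend on $N$, so it suffices to
bound the contribution of one class and one cell.

By lemma \ref{count}, a class with $t_0\le\gamma$ contributes at most
$e^{N(2\gamma+o_\delta)}$. A cell with $K(\nu_0)>1$ contributes at most
$2^Ne^{N\gamma}e^{-(N-d)(1-\delta)}\le e^{N\gamma}$. Both bounds suffice, since
$\Sigma\ge3\gamma$. In the remaining case let $a,b,r,s,\theta,D$ be the parameters
of $\nu_0$. The numbers $1/t_0$, $1/b$, $|r|$, $|s|$, $\theta$ and $1/\theta$ are
then at most $C$.

Apply (\ref{decomp}) in $V^\perp$. The vector $w$ is now uniform on the unit sphere
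of $(V+\RR\xi)^\perp$, and is independent of $\nu_\xi$. When $\nu_\xi$ is in the
cell, $(J-\kappa)S$ is within $C\delta$ of $(J-\kappa)m_0+t_0b(r\xi+w)$. So
$\delta$-stability implies
\begin{equation}\label{event}
\|(S\circ(\eta_0+r\xi+w))_-\|\le C\delta,\qquad
\eta_0=\frac{(J-\kappa)m_0}{t_0b}.
\end{equation}
This event depends only on $w$. Call its probability $P_S$.

Realize $w$ as the normalized projection on $(V+\RR\xi)^\perp$ of a standard
Gaussian vector $\Gamma\in\RR^N$. The variable $\|\Gamma-w\|^2$ is independent of
$w$, and its mean is at most $\delta^2/2$ for large $N$. So imposing
$\|\Gamma-w\|\le\delta$ loses at most a factor two. Put
$\Gamma'=\theta(r\xi+\Gamma)-s\xi$. On the event just imposed, the density of
$\Gamma'$ relative to the standard Gaussian law is
\[
\theta^{-N}\exp\left(\frac N2(\|\Gamma'\|^2-\|\Gamma\|^2)\right)
\le e^{N(D+C\delta)}.
\]
On the same event, $\theta(\eta_0+r\xi+w)$ is within $C\delta$ of
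$(s/t_0)S+\eta+\Gamma'$, where $\eta=\theta\eta_0-sm_0/t_0$. The vector $\eta$ is
deterministic, and it is the same for all $S$ in the class.

Put $u=s_+/t_0$. Then (\ref{event}) forces
$u+C\sqrt\delta+S_i(\eta_i+\Gamma'_i)\ge0$ outside a set $A$ of at most $\delta N$
sites. Let $\eta^A$ be $\eta$ with its coordinates in $A$ set to zero. Since
$\Phi(u+C\sqrt\delta)\ge1/2$, we obtain
\[
P_S\le2^{1+\delta N}e^{N(D+C\delta)}\sum_{|A|\le\delta N}\
\prod_{i=1}^N\Phi(u+C\sqrt\delta+S_i\eta^A_i).
\]
There are $e^{No_\delta}$ sets $A$. By lemma \ref{count}, the sum of $P_S$ over the
class is at most $\exp(N[D+t_0B(s_+/t_0)+o_\delta])$. The function
$t\mapsto tB(s_+/t)$ is concave, with derivative $\chi(r)$ at $t=1$. Hence, by
(\ref{D}),
\[
D+t_0B(s_+/t_0)\le\varphi(r)-(1-t_0)\chi(r).
\]

The cell has probability at most $e^{-N(K(\nu_0)-2\delta)}$. For the weight, note
that $-2H=m^TJm+Nt^2a(\nu_\xi)$ and $\|m\|^2=1-t^2$. Thus
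$|H/N+a/2|\le2L(1-t_0)+\delta$, and so
$g(H/N)\le g(-a/2)+\gamma(1-t_0)+\delta$. The logarithm of the contribution, divided
by $N$, is therefore at most
\[
F_{\kappa,g}(\nu_0)-(1-t_0)\chi(r)+\gamma(1-t_0)+o_\delta.
\]
By (\ref{alternative}) this is at most $\Sigma-\gamma(1-t_0)+o_\delta$. As
$t_0\le\tau$, the lemma follows.
\end{proof}

We now iterate this estimate. Besides the upper tail, the result shows that few
stable states have a macroscopic projection on any small subspace, even one chosen
after $J$ is known.

\begin{proposition}\label{spread}
For each $\epsilon>0$ and $\tau\in[0,1]$ there are $\delta,c>0$ such that, for large
$N$ and with probability at least $1-e^{-cN^2}$,
\[
Z_\delta(J;U,\tau)\le\exp(N[\Sigma-\gamma(1-\tau)+\epsilon])
\]
simultaneously for all subspaces $U$ of dimension at most $cN$.
\end{proposition}

\begin{proof}
Let $\delta_1$ and ${\cal U}$ be given by lemma \ref{step} for $\epsilon/4$. Put
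$\delta=\min(\delta_1/2,\epsilon/4,1)$ and $\tau'=\min(\tau+\delta,1)$. Round the
entries of $\Lambda$ to a fixed grid of $p$ points of $I$, moving each by at most
$\delta$. Call the result $\tilde\Lambda$, and let
$\tilde J=\OO^T\tilde\Lambda\OO$. Choose the grid fine enough, and
$c_1\le\delta_1^2/4$ small enough, that for large $N$ the empirical law of
$\tilde\Lambda$ stays in ${\cal U}$ when up to $c_1N$ entries are deleted. Let
$k=\lfloor c_1N/(2p)\rfloor$. We claim that for each fixed $U$ of dimension at
most $k$,
\begin{equation}\label{kth}
\overline{Z_{2\delta}(\tilde J;U,\tau')^k}
\le\exp(kN[\Sigma-\gamma(1-\tau')+\epsilon/4]).
\end{equation}

Fix configurations $S^1,\dots,S^{j-1}$, with $j\le k$, and let $U'$ be their span
together with $U$. Reveal $\OO$ on $U'$. Let $W$ be the sum of the projections of
$\OO U'$ on the eigenspaces of $\tilde\Lambda$. This space contains $\OO U'$, is
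invariant under $\tilde\Lambda$, and has dimension at most $2kp\le c_1N$. Now reveal
$\OO^T$ on $W$, and put $V=\OO^TW$, so that $U'\subset V$.

A uniformly random isometry, conditioned on its restriction to a given subspace, is
uniform between the orthogonal complements. Apply this first to $\OO$, and then to
the inverse of its unrevealed part. It shows that $\OO:V^\perp\to W^\perp$ is
conditionally uniform. So, conditionally, $\tilde J$ and $V$ satisfy the hypotheses
of lemma \ref{step}. The stability and the weights of $S^1,\dots,S^{j-1}$ are
determined by the revealed data, and
$Z_{2\delta}(\tilde J;U,\tau')\le Z_{\delta_1}(\tilde J;V,\tau')$. Summing over
$S^1,\dots,S^{j-1}$, the $j$th moment is at most the $(j-1)$th moment times the
bound of lemma \ref{step}. This proves (\ref{kth}).

By Markov's inequality, $Z_{2\delta}(\tilde J;U,\tau')$ exceeds
$\exp(N[\Sigma-\gamma(1-\tau')+\epsilon/2])$ with probability at most
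$e^{-kN\epsilon/4}$. Let $d=\lfloor cN\rfloor\le k$. By comparison of volumes, the
$N\times d$ matrices with orthonormal columns have a $\delta$-net in operator norm
with at most $(3/\delta)^{Nd}$ elements. For small $c$, with probability at least
$1-e^{-cN^2}$, the bound holds for the range $U_0$ of every element of the net. For
each $U$ of dimension at most $d$, one of these ranges satisfies
${\rm dist}(S,U_0)\le{\rm dist}(S,U)+\delta$ for all $S$. Since $J-\tilde J$ has
operator norm at most $\delta$,
\[
Z_\delta(J;U,\tau)\le e^{N\delta}Z_{2\delta}(\tilde J;U_0,\tau').
\]
The proposition follows because $\delta+\gamma\delta\le\epsilon/2$.
\end{proof}

\section{Typical Number of Metastable States}
We use concentration of Haar measure in the following form
\cite[Theorem 5.17]{meckes}. There is a universal $c_0>0$ such that, for $N\ge3$
and every function $f$ on $SO(N)$ that is 1-Lipschitz in the Hilbert--Schmidt norm,
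\begin{equation}\label{conc}
\PP(f\ge\overline f+x)\le e^{-c_0Nx^2}\qquad(x\ge0).
\end{equation}
Changing the sign of a row of $\OO$ does not change $J$, so we may take $\OO$ to be
Haar distributed on $SO(N)$. The map $\OO\mapsto J$ is $2L$-Lipschitz in this norm.

\begin{lemma}\label{lower}
For all $\delta,\epsilon>0$ there is $c>0$ such that, for large $N$,
$Z_\delta(J)\ge e^{N(\Sigma-\epsilon)}$ with probability at least $1-e^{-cN^2}$.
\end{lemma}

\begin{proof}
Choose $\sigma\in(0,1)$ with $(2L+2)\sigma\le\min(\delta,\epsilon/2)$, and put
$\tau=\sqrt{1-\sigma^2}$. Apply proposition \ref{spread} with tolerance
$\gamma(1-\tau)/2$, and call the resulting constants $\delta_0$ and $c'$. We may
assume $\delta_0\le\sigma$. Let ${\cal A}$ be the set of $\OO$ for which the
conclusion of the proposition holds and
$Z_{\delta_0}\ge\overline{Z_{\delta_0}}/2$. Since $Z_{\delta_0}\le e^N$, lemma
\ref{first} shows that the last inequality has probability at least $e^{-N}$. So
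$\PP({\cal A})\ge e^{-N}/2$ for large $N$.

By (\ref{conc}), applied to minus the distance from ${\cal A}$, the mean of this
distance is bounded. By (\ref{conc}) again, for any fixed $\omega>0$ the distance is
less than $\omega\sqrt N$ with probability at least $1-e^{-cN^2}$. In that case
there is a matrix $J'$ arising from ${\cal A}$ with
${\rm Tr}\,(J-J')^2\le4L^2\omega^2N$. Let $U$ be spanned by the eigenvectors of
$J-J'$ whose eigenvalues exceed $\sigma$ in modulus. Its dimension is at most
$4L^2\omega^2N/\sigma^2$, and we choose $\omega$ to make this at most $c'N$.

We have $Z_{\delta_0}(J')\ge e^{N\Sigma-o(N)}$, whereas the states with
${\rm dist}(S,U)\le\tau$ contribute at most $e^{N(\Sigma-\gamma(1-\tau)/2)}$ to it.
Every other $\delta_0$-stable state of $J'$ has a projection on $U$ of norm less
than $\sigma$, so that $\|(J-J')S\|\le(2L+1)\sigma$. Such a state is $\delta$-stable
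for $J$, and its weight changes by a factor of at most $e^{N\epsilon/2}$.
\end{proof}

It remains to pass from approximate to exact stability. Let $Z_{MS}(g)$ be the sum
of $e^{Ng(H(S)/N)}$ over the metastable states.

\begin{proposition}\label{weighted}
If $g$ is $\beta$-Lipschitz, then $Z_{MS}(g)$ has exponent
$\sup_E\{S^*(E)+g(E)\}$.
\end{proposition}

\begin{proof}
By uniform approximation and subtraction of a constant, we may assume that $g$ is
$C^1$ and $g(0)=0$. The claimed exponent is then $\Sigma(0,g)$.

For the upper tail take $\kappa=0$. A metastable state has $S_i(JS)_i\ge J_{ii}$, so
it is $\delta$-stable when $(\sum_iJ_{ii}^2)^{1/2}\le\delta\sqrt N$. The left side
is $2L$-Lipschitz in $\OO$. Its mean is $o(\sqrt N)$, since
$\overline{J_{ii}^2}=(N^{-1}{\rm Tr}\,\Lambda)^2+O(1/N)$. So the upper tail follows
from (\ref{conc}) and proposition \ref{spread} with $\tau=1$.

For the lower tail fix $\epsilon,C>0$. Choose $\kappa\in(0,\beta]$ with
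$\Sigma(\kappa,g)\ge\Sigma(0,g)-\epsilon$, which is possible by testing with a
maximizer of $F_{0,g}$. Choose $\mu\in(0,1/2)$ with
$h(\mu)+2L\sqrt\mu\le\epsilon$, where $h$ is the binary entropy. For an integer $n$,
put $k_j=2^j\lfloor2^{-n}\mu N\rfloor$ for $0\le j<n$. Call $j$ good if
\[
x^TJx\le\kappa k_j/2
\]
for all $x\in\{0,1,-1\}^N$ with exactly $k_j$ nonzero entries.

If no $j$ is good, choose a violating vector $x_j$ for each $j$, and put
$M=\sum_jx_jx_j^T/k_j$. Then ${\rm Tr}\,JM>n\kappa/2$. For any fixed vectors $x_j$
with these support sizes,
\[
\overline{{\rm Tr}\,JM}=\frac nN{\rm Tr}\,\Lambda\to0,\qquad
{\rm Tr}\,M^2\le\sum_{i,j}2^{-|i-j|}\le3n.
\]
In particular ${\rm Tr}\,JM$ is $2L\sqrt{3n}$-Lipschitz in $\OO$. Since
$k_j\le2^{j-n}N$, the number of choices of the vectors is at most
$\prod_j(2eN/k_j)^{k_j}\le e^{4N}$, whatever the value of $n$. By (\ref{conc}), the
probability that no $j$ is good is at most
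$\exp(4N-c_0Nn\kappa^2/(192L^2))$ for large $N$. Fix $n$ so that this is at most
$e^{-2CN}$.

Let $\delta=\kappa\sqrt{2^{-n}\mu}/4$. Suppose that $j$ is good, put $k=k_j$, and
let $S$ be $\delta$-stable with margin $\kappa$. If $x$ equals $S$ on $k$ sites and
vanishes elsewhere, then for large $N$
\[
\fl H(S-2x)-H(S)=2x^TJS-2x^TJx\ge2(\kappa k-\delta\sqrt{kN})-\kappa k>0.
\]
So a minimizer $S'$ of $H$ on the Hamming ball of radius $k$ about $S$ is at Hamming
distance less than $k$ from $S$. All its neighbors lie in the ball, so it is
metastable. Each $S'$ arises from at most $e^{Nh(\mu)}$ states $S$, and
$|H(S')-H(S)|\le2LN\sqrt\mu$. Hence $Z_{MS}(g)\ge e^{-N\epsilon}Z_\delta(J)$. By
lemma \ref{lower}, $Z_{MS}(g)\ge e^{N(\Sigma(0,g)-3\epsilon)}$ with probability at
least $1-e^{-CN}$ for large $N$.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
Take $g=0$ in proposition \ref{weighted}. Almost sure convergence follows by the
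Borel--Cantelli lemma. A ground state is metastable, so $1\le N_{MS}\le2^N$, and
(\ref{exponent}) implies (\ref{moments}). The last assertion is lemma
\ref{maximizers}.
\end{proof}

\begin{proof}[Proof of theorem \ref{energy}]
Consider the flow $\nu^x=e^{x\lambda}\nu/\nu[e^{x\lambda}]$ on measures with
$K<\infty$. Along it $E=-a/2$ satisfies $dE/dx=-b^2/2$. Since $\rho$ has mean zero,
$dK/dx=a/2$. So $dF/dE$ along the flow is a continuous function of the first three
moments of the current measure. It vanishes at every maximizer of $F$. The compact
sets $\{F\ge S^*-\epsilon_0\}$ decrease to the set of maximizers as
$\epsilon_0\to0$. We can therefore fix $\epsilon_0>0$ such that $|dF/dE|\le\beta/2$
on this set. On it $b$ is also bounded away from zero. Running the flow from a
maximizer proves the last sentence of the theorem.

Let $S^*(E)>S^*-\epsilon_0$. Then
\begin{equation}\label{cone}
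S^*(E')\le S^*(E)+\beta|E'-E|/2\qquad\mbox{for all }E'.
\end{equation}
Indeed, if this failed at $E'$, we could run the flow from an optimal measure at
$E'$ towards $E$. It would remain in $\{F>S^*-\epsilon_0\}$ and reach the energy $E$
with $F>S^*(E)$, which is impossible.

Put $g(E')=-\beta|E'-E|$. By (\ref{cone}) and proposition \ref{weighted}, both
$Z_{MS}(g)$ and $Z_{MS}(g/2)$ have exponent $S^*(E)$. Moreover
\[
Z_{MS}(g)-e^{-N\beta\Delta/2}Z_{MS}(g/2)\le N_{MS}(E,\Delta)
\le e^{N\beta\Delta}Z_{MS}(g).
\]
Use (\ref{exponent}) with $\epsilon=\beta\Delta/8$, and recall that $\beta<1/2$.
This gives the stated inequality with $3\Delta/4$ on the right. Since $C$ is
arbitrary and $0\le N_{MS}(E,\Delta)\le2^N$, the inequality for the average follows.
\end{proof}

\section{The Random Orthogonal Model}
We now prove corollary \ref{rom}. Subtract $2\alpha-1$ from the eigenvalues, so that
(A) holds. By lemma \ref{maximizers}, a maximizer is carried by the two atoms of
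$\rho$. If it gives weight $x$ to the upper one, then $a=2(x-\alpha)$ and
$b=2\sqrt{x(1-x)}$. Theorem \ref{main} now gives (\ref{romformula}).

Write the expression in braces in (\ref{romformula}) as
$h(\alpha)/2+\Psi(\alpha,x)$, where
\[
\fl \Psi(\alpha,x)=\varphi(r)+\frac12\ln(1-x)+\frac\alpha2\ln\frac x{1-x},\qquad
r=\frac{x-\alpha}{\sqrt{x(1-x)}}.
\]
At $\alpha=0$ we have $\Psi=\varphi(r)-\frac12\ln(1+r^2)$, and $r=r_0$ corresponds
to $x_0=2/\pi$. By (\ref{qmin}), for $r\ge r_0$ the derivative of this function in
$r$ is
\[
-\frac r{1+r^2}\,\frac{\theta^2s}{s+\ell}.
\]
Thus $\Psi(0,x_0)=0$ and $\Psi(0,x)<0$ for $x>x_0$. Since $ds/dr>0$, there is also
$c>0$ such that $\Psi(0,x)\le-c(x-x_0)^2$ for $x$ slightly larger than $x_0$.

A maximizer $x_\alpha$ has $r>r_0$, and hence $x_\alpha>x_0$. It satisfies
$\Psi(\alpha,x_\alpha)\ge\Psi(\alpha,x_0)\to0$. It stays away from one as
$\alpha\to0$, because $\Psi\le\ln2+\frac12(1-\alpha)\ln(1-x)$. So
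$x_\alpha\to x_0$. The derivative $\partial_\alpha\Psi$ is Lipschitz near $(0,x_0)$,
and at that point it equals $\ln r_0-1$. Therefore
\[
\Psi(\alpha,x)=\Psi(0,x)+\alpha(\ln r_0-1)+O(\alpha|x-x_0|+\alpha^2).
\]
With the quadratic bound on $\Psi(0,x)$, this gives
$\max_x\Psi=\alpha(\ln r_0-1)+O(\alpha^2)$. Adding
$h(\alpha)/2=\frac12\alpha(1-\ln\alpha)+O(\alpha^2)$ proves (\ref{small}).\qed

At $\alpha=1/2$, formula (\ref{romformula}) gives approximately $0.285$, in
agreement with \cite{pp,dgg}. Gardner's expansion for the Hopfield model \cite{gar}
is $\frac\alpha2[\ln(2/\pi\alpha)-1]$. The expansion (\ref{small}) has the same
leading term and exceeds it by $\frac\alpha2\ln(\pi/(\pi-2))$. At small $\alpha$
this accounts for the observation in \cite{cdl} that exactly orthogonal attractive
patterns produce more metastable states.

\section{Conclusions}
For orthogonally invariant couplings with a bounded spectrum and a nondegenerate
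limiting law, the annealed calculation gives the entropy of metastable states of a
typical sample in zero field. It also gives the growth rate of every real moment of
their number. Two facts are responsible. An external field cannot increase the
annealed entropy, by lemma \ref{count}. The dominant states do not condense on a few
eigenvectors, by lemma \ref{maximizers}.

Our results are at the exponential scale, so they do not establish the $O(1/N)$
finite size correction used in \cite{cdl}. We have not shown that the maximizer of
$F$ is unique. The window in theorem \ref{energy} comes from a compactness argument,
and it remains open to find the lowest energy at which the annealed and quenched
entropies agree.

\end{document}
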